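# A Threshold at One Half for Iterative Bias Correction of the Cross-Validation Criterion: Estimators Determined by Support Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k$, a linear combination $\mathrm{CCV}_k$ of the leave-one-out to leave-$k$-out cross-validation (CV) criteria is known to have bias $O(n^{-2k})$, provided that the bias of CV has an asymptotic expansion. We ask how far such a correction can be carried before it must be paid for in variance. We consider discrepancies with values in $[0,1]$ and estimators determined by a non-degenerate set of at most $d$ support points, and we take the worst case over these estimators and over distributions. The answer changes at $d=n/2$. If $d/n$ stays below $1/2$ by a fixed margin, then $k$ can be proportional to $n$: the bias is exponentially small, and $\mathrm{CCV}_k$ stays within $O(d/n)$ of CV. If $d/n$ stays in a compact subset of $(1/2,1)$, then the smallest bias of any criterion with root mean square error at most $A$ is $\exp\{-\Theta(n^{1/3}(\log A)^{2/3})\}$, for $18\le A\le e^n$. With no restriction on the error, the smallest bias is $\binom nd/\binom{2n}{n-d}$ up to a polynomial factor in $n$. All upper bounds are attained by explicit linear combinations of leave-$j$-out criteria, and the lower bounds apply to all statistics.

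*AMS 2020 subject classifications*: Primary 62G09; Secondary 62C20, 41A10.
*Key words*: Bias correction, Cross-validation criterion, Jacobi polynomial, Leave-$k$-out cross-validation, Minimax bias, Sample compression.

## 1. Introduction

Let $y_1,y_2,\ldots$ be independent copies of a random element $y$ with unknown distribution $\varphi$, of which $y_1,\ldots,y_n$ are observed. For a finite index set $I$, let $\hat\theta_I$ be an estimator that depends symmetrically on $(y_i)_{i\in I}$. Its fit is measured by a discrepancy $\gamma(y|\theta)$. With $[m]=\{1,\ldots,m\}$, the risk at sample size $m$ is
$$R(m)=E[\gamma(y|\hat\theta_{[m]})],$$
and the target is $R(n)$. The leave-$j$-out CV criterion (Stone, 1974; Shao, 1993) is
$$\mathrm{CV}_j=\frac1n\sum_{i=1}^n\binom{n-1}{n-j}^{-1}\sum_{I\subset[n]\setminus\{i\},\ |I|=n-j}\gamma(y_i|\hat\theta_I).\tag{1.1}$$
It is unbiased for $R(n-j)$, and hence in general biased for $R(n)$.

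Corrections of the leading bias term of CV criteria were given by Burman (1989) and by Yanagihara, Tonda and Matsumoto (2006). Yanagihara and Fujisawa (2008) obtained corrections of every order. Their criterion can be written as
$$\mathrm{CCV}_k=\sum_{j=1}^k(h_{j-1}-h_j)\mathrm{CV}_j,\qquad h_j=(-1)^j\binom{k-1}{j}\Big(1-\frac jn\Big)^k.\tag{1.2}$$
They proved that its bias is $O(n^{-2k})$ for fixed $k$ when the bias of $\mathrm{CV}_1$ has an expansion in powers of $1/n$. In their simulations, increasing $k$ to five did little or no harm to the root mean square error (RMSE). They left the choice of $k$ open.

This raises a question that a fixed-order expansion cannot answer. The coefficients in (1.2) grow rapidly with $k$, and only finitely many criteria $\mathrm{CV}_j$ exist. How far can the iteration be continued without inflating the error, and could some other criterion go further?

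Our purpose is to answer this for bounded discrepancies and estimators with a non-degenerate set of at most $d$ support points. The class contains nearest-neighbour rules and non-degenerate convex programs, and it requires no smoothness. When $d/n$ is bounded away from $1/2$ from below, $\mathrm{CCV}_k$ can be iterated to an order proportional to $n$ while it remains within $O(d/n)$ of $\mathrm{CV}_1$. When $d/n$ lies in a compact subset of $(1/2,1)$, the best worst-case bias at bounded RMSE is only $\exp\{-\Theta(n^{1/3})\}$, and we find the whole trade-off between bias and RMSE up to constants in the exponent. We also find, up to a polynomial factor, the bias below which no criterion can go.

Several earlier results are close to ours. In the binomial model, Jiao and Han (2020) showed that the higher-order delete-one jackknife can have diverging bias and variance, and they studied jackknives of fixed order with bounded coefficients. Lee and Böhme (2025) estimated the expected missing mass with bias of size $\sum_xp_x^{n+1}$, where the $p_x$ are the class probabilities. That problem is an instance of our case $d=1$, in which we obtain $O(n4^{-n})$ uniformly in the distribution. Celisse and Mary-Huard (2018) analysed $\mathrm{CV}_j$ for nearest-neighbour rules, and Nachum, Urbanke and Weinberger (2025) gave minimax bounds on the mean square error of $K$-fold CV. For compression schemes, Campi and Garatti (2023) and Garatti and Campi (2026) gave confidence bounds on the risk of the fitted model. We know of no earlier determination of the smallest bias, or of its cost in variance, for this class of estimators.

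We borrow several ideas. The moment argument in Lemma A.1 adapts that of Campi and Garatti (2008); see also Gärtner and Welzl (2001). A threshold at one half and an exponent of the form $n^{1/3}(\log A)^{2/3}$ have appeared in a different problem, population recovery, for its lossy and noisy versions respectively (Polyanskiy, Suresh & Wu, 2017; De, O'Donnell & Servedio, 2020). Our Proposition A.2 is an inequality of the type used there, which goes back to Borwein, Erdélyi and Kós (1999). The least favourable problem uses elementary secret sharing (cf. Shamir, 1979).

Section 2 introduces the class of estimators and states the results. Section 3 evaluates the formulas for small samples, and Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2. Limits of Higher-Order Bias Correction

### 2.1. Preliminary

Throughout, $1\le d<n$ and $s=n-d$. The letters $c$ and $C$ denote positive constants that depend only on a margin $\varepsilon\in(0,1/2)$, or are absolute when no $\varepsilon$ is present.

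**Assumption.** The discrepancy satisfies $0\le\gamma\le1$. There is a measurable rule, equivariant under relabelling of the observations, that selects from $y$ and $(y_i)_{i\in I}$ a *support set* $B(I)\subset I$. With probability one, for all finite $J\subset I$:

- (a) $|B(I)|\le d$;
- (b) $\gamma(y|\hat\theta_I)=\gamma(y|\hat\theta_{B(I)})$;
- (c) $B(I)=J$ if and only if $B(J)=J$ and $B(J\cup\{i\})=J$ for every $i\in I\setminus J$.

Condition (c) is what we mean by non-degeneracy. It corresponds to the preference and non-associativity properties of Campi and Garatti (2023). Note that $B(I)$ may depend on the test point $y$.

One example is any rule that predicts from the $d$ nearest neighbours of the test point, with ties broken by independent uniform variables attached to the observations.

For another, let $\hat\theta_I\in\mathbb R^d$ minimize a linear function subject to one convex constraint for each $i\in I$, and suppose that the solution always exists and is unique. Let $B(I)$ consist of the indices whose removal changes the solution. Then (a) holds (Calafiore & Campi, 2005). If $\hat\theta_{B(I)}=\hat\theta_I$ almost surely, then (b) and (c) hold as well, because both sides of (c) say that $B(J)=J$ and that $\hat\theta_J$ satisfies all constraints in $I$. Hard-margin support vector machines and minimax regression can be written in this form, and are covered when these conditions hold.

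A *problem* consists of an estimator, a discrepancy, and a family $\Phi$ of distributions under each of which the Assumption holds. A *criterion* is any integrable statistic $T(y_1,\ldots,y_n)$, and it may be designed for the problem. Its RMSE is $(E_\varphi[\{T-R(n)\}^2])^{1/2}$. For $1\le A\le\infty$, put
$$b(n,d,A)=\sup_{\text{problems}}\ \inf_T\ \sup_{\varphi\in\Phi}|E_\varphi[T]-R(n)|,\tag{2.1}$$
where the infimum is over criteria whose RMSE is at most $A$ for all $\varphi\in\Phi$.

### 2.2. Basic Concept

Let
$$\beta_m(t)=d\binom md t^{m-d}(1-t)^{d-1}\qquad(m\ge d)$$
be the density of the $d$th largest of $m$ uniform variables. Lemma A.1 shows that the risks permitted by the Assumption are exactly the sequences
$$R(m)=\int_0^1f(t)\beta_m(t)\,dt\quad(m\ge d),\qquad 0\le f\le1.\tag{2.2}$$
To a criterion $T=\sum_{j=1}^sw_j\mathrm{CV}_j$ we attach the monic polynomial $p$ of degree $s$ defined by
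$$\beta_n(t)-\sum_{j=1}^sw_j\beta_{n-j}(t)=d\binom nd(1-t)^{d-1}p(t).\tag{2.3}$$
Correcting the bias thus amounts to making $p$ small in a weighted $L^1$ norm.

The size of $T$ is governed by a second representation. By Lemma A.2, there are random numbers $\ell_0,\ldots,\ell_{s-1}\in[0,1]$ of which $\mathrm{CV}_1,\ldots,\mathrm{CV}_s$ are fixed weighted averages. For example,
$$\mathrm{CV}_1=\ell_{s-1},\qquad \mathrm{CV}_2=\frac{(s-1)\ell_{s-1}+d\,\ell_{s-2}}{n-1}.$$
Leaving out one more observation acts roughly as the filter $1-\alpha+\alpha Z$, where $\alpha=d/n$ and $Z$ is the backward shift. A bias correction tries to undo this filter once. The power series of $(1-\alpha+\alpha Z)^{-1}$ has summable coefficients exactly when $\alpha<1/2$. This heuristic explains the threshold, but the proofs do not use it.

### 2.3. Iteration to High Order

We begin with the criterion (1.2). The proof is in Appendix A.2.

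**Theorem 2.1.** *Let the Assumption hold.*

*(i) If $d\le(1-\varepsilon)n$ and $1\le k\le\varepsilon n/4$, then*
$$|E[\mathrm{CCV}_k]-R(n)|\le\Big\{\frac{10\sqrt{k(k+d)}}{\varepsilon n}\Big\}^k.$$
*In particular, the bias is at most $e^{-k}$ when $k\le\varepsilon^2n/800$.*

*(ii) If $d\le(1/2-\varepsilon)n$ and $1\le k\le n-2d$, then $|\mathrm{CCV}_k-\mathrm{CV}_1|\le Cd/n$ almost surely.*

*(iii) For fixed $d$ and $k$, no linear combination of $\mathrm{CV}_1,\ldots,\mathrm{CV}_k$ with non-random coefficients has bias $o(n^{-k})$ uniformly over all problems.*

By (i) and (iii), the uniform order for fixed $k$ and $d$ is $n^{-k}$, and $\mathrm{CCV}_k$ attains it. The order $n^{-2k}$ requires the expansion assumed by Yanagihara and Fujisawa. The constant in (ii) does not depend on $k$. Hence, when $d=o(\sqrt n)$, we have $\sqrt n(\mathrm{CCV}_k-\mathrm{CV}_1)\to0$ uniformly in $k\le n-2d$.

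### 2.4. The Smallest Attainable Bias

Choosing $p$ in (2.3) to be a Jacobi polynomial gives the following criterion.

**Definition.** The *Jacobi CV criterion* is
$$\mathrm{JCV}=\sum_{j=1}^{n-d}(-1)^{j+1}\frac{\binom nj\binom{n-d}j}{\binom{2n-2}j}\,\mathrm{CV}_j.\tag{2.4}$$

The next theorem, proved in Appendix A.4, shows that no statistic improves on JCV by more than a polynomial factor in the worst case.

**Theorem 2.2.** *Let $\Lambda=\binom nd/\binom{2n}{n-d}$. For all $1\le d<n$,*
$$\frac{d\Lambda}{5ns}\le b(n,d,\infty)\le\frac{4d\Lambda}{\sqrt n}.\tag{2.5}$$
*Under the Assumption, the absolute bias of JCV is at most the right-hand side. If in addition $d\le n/4$, then $|\mathrm{JCV}-\mathrm{CV}_1|\le Cd/n$ almost surely.*

Let $H(x)=-x\log x-(1-x)\log(1-x)$. If $d/n\to\alpha\in[0,1)$, then Stirling's formula gives
$$-\frac1n\log b(n,d,\infty)\to2H\Big(\frac{1-\alpha}2\Big)-H(\alpha)>0.$$
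The limit is $\log4$ at $\alpha=0$, and it has no singularity at $\alpha=1/2$. The threshold appears only when the RMSE is restricted.

### 2.5. Relation between Bias and RMSE

For large $d$, we use a criterion whose coefficients are themselves controlled.

**Definition.** For $k\ge2$, let $\mathcal J_k=\{2\}\cup\{1,4,9,\ldots,k^2\}$ and $v_j=\prod_{l\in\mathcal J_k\setminus\{j\}}l/(l-j)$. For $L\ge1$ with $Lk^2\le s$, the *square-spaced CV criterion* is $\mathrm{SCV}_{k,L}=\sum_{j\ge1}w_j\mathrm{CV}_j$, where
$$1-\sum_{j\ge1}w_jz^j=\Big(1-\sum_{j\in\mathcal J_k}v_jz^j\Big)^L.\tag{2.6}$$

For $L=1$, this is the polynomial extrapolation to $j=0$ of $\mathrm{CV}_1,\mathrm{CV}_2,\mathrm{CV}_4,\mathrm{CV}_9,\ldots,\mathrm{CV}_{k^2}$. Larger $L$ iterates that correction. The following theorem is proved in Appendix A.5.

**Theorem 2.3.** *Let $(1/2+\varepsilon)n\le d\le(1-\varepsilon)n$, $n\ge C$ and $18\le A\le e^n$. Then*
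$$\exp\{-Cn^{1/3}(\log A)^{2/3}\}\le b(n,d,A)\le\exp\{-cn^{1/3}(\log A)^{2/3}\}.$$
*The upper bound is attained by $\mathrm{SCV}_{k,L}$, with $k$ and $L$ depending only on $n$, $A$ and $\varepsilon$.*

Combining the three theorems gives the threshold.

**Corollary 2.1.** *Let $d/n\to\alpha$.*

*(i) If $0\le\alpha<1/2$, there is a constant $A$ for which $-\log b(n,d,A)$ is of exact order $n$. This order is attained by $\mathrm{CCV}_k$ with $k$ a small multiple of $n$.*

*(ii) If $1/2<\alpha<1$, then $-\log b(n,d,A)$ is of exact order $n^{1/3}$ for every fixed $A\ge18$. Any criterion whose bias is exponentially small in $n$, uniformly over all problems, has exponentially large worst-case RMSE.*

For (i), use Theorem 2.1 with $k=\lfloor\varepsilon^2n/800\rfloor$, the bound $|\mathrm{CV}_1-R(n)|\le1$, and the lower bound in (2.5). For (ii), use Theorem 2.3, first with $A$ fixed and then with $A=e^{\delta n}$ for small $\delta>0$.

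In particular, $\mathrm{CCV}_k$ with $k=\lfloor\varepsilon^2n/800\rfloor$ has exponentially small bias on both sides of the threshold. Its worst-case RMSE is bounded on one side and exponentially large on the other.

## 3. Numerical Illustration

The numbers in this section are evaluations of formulas, not simulations. For $n=4$ and $d=1$,
$$\mathrm{JCV}=2\,\mathrm{CV}_1-\tfrac65\,\mathrm{CV}_2+\tfrac15\,\mathrm{CV}_3=\tfrac{19}{15}\ell_2-\tfrac13\ell_1+\tfrac1{15}\ell_0.$$
The cancellation in the second expression becomes much stronger as $n$ grows. The coefficient of $\mathrm{CV}_1$ in (2.4) is about $s/2$, yet JCV stays within $O(d/n)$ of $\mathrm{CV}_1$ for $d\le n/4$.

By (2.2), the worst-case bias of $\mathrm{CV}_1$ is the total variation distance between $\beta_n$ and $\beta_{n-1}$. These densities cross at $t=s/n$, and the distance is $\binom nd(d/n)^{d+1}(s/n)^s$. Table 1 compares it with the bounds (2.5), rounded outwards.

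**Table 1.** Worst-case bias for $n=20$

| $d$ | $\mathrm{CV}_1$ | JCV, at most | Any criterion, at least |
|---|---|---|---|
| 1 | 0.019 | $1.4\times10^{-10}$ | $8.0\times10^{-14}$ |
| 3 | 0.036 | $3.5\times10^{-8}$ | $2.2\times10^{-11}$ |
| 5 | 0.051 | $1.8\times10^{-6}$ | $1.2\times10^{-9}$ |
| 10 | 0.088 | $2.0\times10^{-3}$ | $2.1\times10^{-6}$ |

## 4. Conclusion and Discussion

Under the Assumption, whether iterated bias correction can reach an exponentially small bias at bounded RMSE depends on which side of $1/2$ the fraction $d/n$ lies. Below the threshold, stability places no practical limit on the order $k$ of $\mathrm{CCV}_k$. Above it, the obstruction applies to every statistic, and square-spaced leave-out sizes give the optimal trade-off up to constants in the exponent.

The lower bounds are worst-case statements, and the estimator used to prove them is artificial. A particular estimator may admit a smaller bias. The Assumption does not cover regular M-estimators such as ridge regression, in which every observation affects the fit. The results concern the expected risk, and they do not assert an improvement in RMSE or in model selection. We have also ignored the cost of computing $\mathrm{CV}_j$ for large $j$.

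We have not determined the behaviour at bounded RMSE when $d/n\to1/2$ or $d/n\to1$. For $1/4<\alpha<1/2$, we have found the order of $\log b(n,d,A)$ at bounded RMSE but not its constant.

## Appendix

### A.1. Representations of the Risk and of $\mathrm{CV}_j$

**Lemma A.1.** *Under the Assumption, (2.2) holds for some measurable $f$. Conversely, every measurable $f:[0,1]\to[0,1]$ arises in this way.*

**Proof.** For $0\le r\le d$, let $\tau_r=P(B([r+1])=[r]\mid y,y_1,\ldots,y_r)$. By (a)–(c), independence and symmetry,
$$R(m)=\sum_{r=0}^d\binom mrE\big[1\{B([r])=[r]\}\,\gamma(y|\hat\theta_{[r]})\,\tau_r^{m-r}\big]\qquad(m\ge d).$$
For $r<d\le m$, the beta integral gives
$$\binom mr\tau^{m-r}=\binom md\frac{d!}{r!(d-r-1)!}\int_0^\tau(\tau-t)^{d-r-1}t^{m-d}\,dt.$$
Hence $R(m)=\binom md\int t^{m-d}d\mu(t)$ for a finite positive measure $\mu$ on $[0,1]$ that does not depend on $m$. Replacing $\gamma$ by $1-\gamma$ gives a measure $\mu'$ that represents $1-R(m)$.

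The measure $\mu+\mu'$ has moments $1/\binom md$, $m\ge d$. These are the moments of the density $d(1-t)^{d-1}$, and moments determine a measure on $[0,1]$. So $\mu+\mu'$ has this density, and we take $f=d\mu/d(\mu+\mu')$.

For the converse, let $y=(u,f(u))$ with $u$ uniform on $[0,1]$. Let $\hat\theta_I$ be the second coordinate of the observation with the $d$th largest $u$, or zero if $|I|<d$, and let $\gamma(y|\theta)=\theta$. The observations with the $d$ largest values of $u$ form a support set. □

**Lemma A.2.** *Under the Assumption, there are almost surely $\ell_0,\ldots,\ell_{s-1}\in[0,1]$ such that, for $1\le j\le s$,*
$$\mathrm{CV}_j=\sum_{a=0}^{s-1}\kappa_{a,j}\ell_a,\qquad\kappa_{a,j}=\binom{n-2-a}{d-1}\binom a{s-j}\Big/\binom{n-1}{n-j}.$$

**Proof.** Fix the test point $y_i$, and let $d\le m\le n-1$. Consider $J\subset[n]\setminus\{i\}$ with $B(J)=J$ and $|J|=r$. Let $N_J\le n-1-r$ be the number of indices $l\in[n]\setminus(J\cup\{i\})$ with $B(J\cup\{l\})=J$. By (c), exactly $\binom{N_J}{m-r}$ training sets of size $m$ have support set $J$.

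For $r<d$, classifying subsets by their $(d-r)$th largest element gives
$$\binom N{m-r}=\sum_{a=0}^{N-d+r}\binom{N-1-a}{d-r-1}\binom a{m-d}.\tag{A.1}$$
By (b), it follows that $\sum_{|I|=m}\gamma(y_i|\hat\theta_I)=\sum_{a=0}^{s-1}\mu_a\binom a{m-d}$, with $\mu_a\ge0$ not depending on $m$. Define $\mu_a'\ge0$ in the same way from $1-\gamma$. Then
$$\sum_{a=0}^{s-1}(\mu_a+\mu_a')\binom a{m-d}=\binom{n-1}m\qquad(d\le m\le n-1).$$
This system is triangular. By (A.1) with $r=0$ and $N=n-1$, its unique solution is $\mu_a+\mu_a'=\binom{n-2-a}{d-1}$. Let $\ell_a$ be the average over $i$ of $\mu_a/(\mu_a+\mu_a')$. □

**Proposition A.1.** *Let the Assumption hold, let $T=\sum_{j=1}^sw_j\mathrm{CV}_j$, and let $p$ be given by (2.3). Put $u_a=\binom{n-2}{d-1}/\binom{n-2}a$.*

*(i) Both $|E[T]-R(n)|$ and $|1-\sum_jw_j|$ are at most $d\binom nd\int_0^1(1-t)^{d-1}|p(t)|\,dt$.*

*(ii) Suppose that $p(t)=\sum_{i=0}^sq_it^i(t-1)^{s-i}$ with all $q_i\ge0$, and put $Q_a=q_0+\cdots+q_a$. Then $Q_s=1$, and almost surely*
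$$|T-\mathrm{CV}_1|\le\Big|1-\sum_jw_j\Big|+\frac ns\sum_{a=0}^{s-2}Q_au_a.$$

*(iii) If $d\le(1/2-\varepsilon)n$, then $\sum_{a=d}^{s-2}u_a\le Cd/n$.*

**Proof.** For (i), integrate (2.3) against the function $f$ of (2.2), and against $1$.

For (ii), $Q_s=1$ because $p$ is monic. Let $\pi_a(t)=(n-1)\binom{n-2}at^a(1-t)^{n-2-a}$ be the density of the $(a+1)$th smallest of $n-1$ uniform variables. The $d$th largest member of a random subset of size $n-j$ has this rank with probability $\kappa_{a,j}$. Therefore $\beta_{n-j}=\sum_a\kappa_{a,j}\pi_a$. With $g_a=\sum_jw_j\kappa_{a,j}$, we obtain
$$T=\sum_ag_a\ell_a,\qquad\sum_jw_j\beta_{n-j}=\sum_ag_a\pi_a,\qquad\sum_ag_a=\sum_jw_j.$$
Since $t^a(t-1)^{s-1-a}=t^{a+1}(t-1)^{s-1-a}-t^a(t-1)^{s-a}$, summation by parts gives
$$t^s-p(t)=\sum_{a=0}^{s-1}Q_at^a(t-1)^{s-1-a}.$$
Substitute this in (2.3) and compare the coefficients of the linearly independent functions $\pi_a$. This yields $g_a=(-1)^{s-1-a}(n/s)Q_au_a$. The claim follows from $\mathrm{CV}_1=\ell_{s-1}$ and
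$$T-\mathrm{CV}_1=\Big(\sum_ag_a-1\Big)\ell_{s-1}+\sum_{a\le s-2}g_a(\ell_a-\ell_{s-1}).$$

For (iii), we may assume $\varepsilon n\ge2$, since the constant absorbs smaller $n$. We have $u_a=u_{n-2-a}$, $u_d=d/(s-1)$ and $u_a/u_{a-1}=a/(n-1-a)$. This ratio is at most $1$ for $a\le(n-2)/2$, and at most $1-\varepsilon$ for $a\le(1-\varepsilon)n/2$. The latter range contains at least $\varepsilon n/2-1$ integers above $d$. So the sum is at most $2u_d\{\varepsilon^{-1}+n(1-\varepsilon)^{\varepsilon n/2-1}\}$. □

### A.2. Proof of Theorem 2.1

Formula (2.2) defines an analytic function $R(z)$ on $\operatorname{Re}z>d-1$, with $\binom zd=z(z-1)\cdots(z-d+1)/d!$. We first bound its derivatives.

**Lemma A.3.** *If $d\le(1-\varepsilon)n$, $K\ge1$ and $n-\varepsilon n/4\le x\le n$, then*
$$|R^{(K)}(x)|\le\{5\sqrt{K(K+d)}/(\varepsilon n)\}^K.$$

**Proof.** For real $\xi>d-1$, the function $\beta_\xi$ is a probability density. Hence
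$$|R(\xi+i\eta)|\le\prod_{l=0}^{d-1}\Big\{1+\frac{\eta^2}{(\xi-l)^2}\Big\}^{1/2}.$$
On the circle with centre $x$ and radius $r=(\varepsilon n/4)\sqrt{K/(K+d)}$, each $\xi-l$ is at least $\varepsilon n/2$. So $|R|\le\exp\{2dr^2/(\varepsilon n)^2\}\le e^{K/8}$ there. Cauchy's estimate gives $|R^{(K)}(x)|\le(Ke^{1/8}/r)^K$, and $4e^{1/8}<5$. □

**Proof of Theorem 2.1.** (i) Since $h_0=1$ and $h_k=0$, summation by parts in (1.2) gives
$$R(n)-E[\mathrm{CCV}_k]=\sum_{j=0}^{k-1}(-1)^j\binom{k-1}jG(n-j),\qquad G(x)=\Big(\frac xn\Big)^k\{R(x)-R(x-1)\}.$$
This difference of order $k-1$ equals $G^{(k-1)}(x)$ for some $x\in[n-k+1,n]$. Put $D=5\sqrt{k(k+d)}/(\varepsilon n)\ge k/n$. By Leibniz's rule, the mean value theorem and Lemma A.3,
$$|G^{(k-1)}(x)|\le\sum_{i=0}^{k-1}\binom{k-1}i\Big(\frac kn\Big)^iD^{k-i}\le(2D)^k.$$
If $k\le\varepsilon^2n/800$, then $k+d\le n$ and $2D\le8^{-1/2}<e^{-1}$.

(ii) The coefficients $w_j=h_{j-1}-h_j$ sum to one. Put
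$$W(t)=t^n-\sum_{j=1}^kw_jt^{n-j}=\frac{t-1}t\,n^{-k}\Big(t\frac{d}{dt}\Big)^k\{t^{n-k+1}(t-1)^{k-1}\}.$$
By Rolle's theorem, all zeros of $W$ lie in $[0,1]$. Also, $t^{n-k}$ divides $W$. By (2.3), $p$ is a constant multiple of $W^{(d)}$. So all zeros of $p$ lie in $[0,1]$, and $t^{s-k}$ divides $p$.

Write each factor of $p$ as $t-\tau=(1-\tau)t+\tau(t-1)$. This shows that all $q_i\ge0$ and that $q_i=0$ for $i<s-k$. Since $s-k\ge d$, we have $Q_a=0$ for $a<d$. Parts (ii) and (iii) of Proposition A.1 now give the claim.

(iii) By the converse in Lemma A.1, the worst-case bias is at least half of the $L^1$ norm of (2.3). Here $p=t^{s-k}\tilde p$, with $\tilde p$ monic of degree $k$. On $[1-2/n,1-1/n]$, the factor $d\binom nd(1-t)^{d-1}t^{s-k}$ is at least a constant multiple of $n$. By scaling, the integral of $|\tilde p|$ over this interval is at least a constant multiple of $n^{-k-1}$. Both constants are positive and depend only on $d$ and $k$. □

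### A.3. Reduction of an Arbitrary Criterion

Both lower bounds rest on the next lemma. For $\mathbf c=(c_1,\ldots,c_s)\in\mathbb R^s$, put
$$\omega_{\mathbf c}(t)=\frac12(1-t)\beta_n(t)-\sum_{a=1}^sc_a\,n\binom{n-1}{a-1}t^{a-1}(1-t)^{n-a}.\tag{A.2}$$

**Lemma A.4.** *For $1\le A\le\infty$,*
$$b(n,d,A)\ge\frac1s\inf_{\|\mathbf c\|_2\le A+1}\int_0^1|\omega_{\mathbf c}(t)|\,dt.$$

**Proof.** *Step 1: the problem.* Fix $M>n$. An observation consists of a name $x\in[M]$, a label, and a number $v\in[0,1]$. A label for $x$ is a list of signs. It has one sign $\sigma_x(x')$ for each $x'\ne x$, and one sign $\zeta_x(D)$ for each $(d+1)$-subset $D\subset[M]$ containing $x$.

Of two observations with names $x<x'$, the second ranks higher if and only if $\sigma_x(x')\sigma_{x'}(x)=1$. Observations with the same name are ranked by $v$. Let $\hat\theta_I$ be the set of the $d$ highest observations in $I$, or all of them if $|I|\le d$. Let it be empty if the comparisons do not form a total order.

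Suppose that $\theta$ has $d$ members, that their names together with that of $y$ form a set $D$ of size $d+1$, and that $y$ ranks above some member of $\theta$. In this case let
$$\gamma(y|\theta)=\frac12\Big\{1+\prod_{x\in D}\zeta_x(D)\Big\},$$
and otherwise let $\gamma(y|\theta)=1/2$.

Call an assignment $\lambda$ of labels to all $M$ names *admissible* if it orders $[M]$ totally. Under $\varphi_\lambda$, the name is uniform on $[M]$, the label is the one assigned by $\lambda$, and $v$ is an independent uniform variable. Let $\Phi$ be the finite family of these distributions for admissible $\lambda$. The Assumption holds under each of them, with the highest $d$ observations as support set.

*Step 2: priors.* Fix a measurable $f:[0,1]\to[-1,1]$ and $\delta\in[-1,1]$. Let $(U_x,\xi_x)$, $x\in[M]$, be independent pairs, where $U_x$ is uniform on $[0,1]$ and $\xi_x$ is a sign with conditional mean $\delta f(U_x)$. Given these variables, draw the following groups of signs independently.

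- For each $x<x'$, draw $(\sigma_x(x'),\sigma_{x'}(x))$ uniformly subject to the product being $\operatorname{sign}(U_{x'}-U_x)$.
- For each $D$, draw $(\zeta_x(D))_{x\in D}$ uniformly subject to the product being $\xi_{x^*}$, where $x^*$ minimizes $U_x$ over $D$.

This defines a prior on admissible $\lambda$.

The $n$ training names and the test name are distinct with probability at least $1-n^2/M$. Given distinct names, the $d$th largest training value of $U$ has density $\beta_n$. If this value is $t$, the test point lies above it with probability $1-t$. So the prior mean of $R(n)$ is within $n^2/M$ of
$$\frac12+\frac\delta2\int_0^1f(t)(1-t)\beta_n(t)\,dt.\tag{A.3}$$

*Step 3: the information in the sample.* Extend the set of sampled names, by a fixed rule, to a set $N$ of exactly $n$ names. Within any group of signs, a proper subcollection is uniform whatever the prescribed product. Hence the conditional law of the labels of $N$ depends only on the ranking of $N$ and on the signs $\xi$ of those members that are lowest in some $(d+1)$-subset of $N$.

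These members are the $s$ lowest in $N$. Call their signs $O_1,\ldots,O_s$, in increasing order of $U$. The sampled names and the ranking of $N$ are jointly independent of $O=(O_1,\ldots,O_s)$, and their law does not involve $f$ or $\delta$. Therefore, under the prior mixture, the sample can be generated from $O$ by a Markov kernel that does not depend on $(f,\delta)$.

Moreover, given the order statistics $U_{(1)}<\cdots<U_{(n)}$ of $(U_x)_{x\in N}$, the $O_a$ are independent with means $\delta f(U_{(a)})$.

*Step 4: linearization.* Let $T$ have absolute bias at most $b$ and RMSE at most $A$ on $\Phi$. Averaging $T$ over the kernel gives a function
$$\bar T(O)=\sum_{S\subset[s]}c_S\prod_{a\in S}O_a,$$
whose coefficients do not depend on $(f,\delta)$. Put $c_a=c_{\{a\}}$. At $\delta=0$, the vector $O$ is uniform on $\{-1,1\}^s$. So the Parseval identity and Jensen's inequality give
$$\|\mathbf c\|_2^2\le\max_{\varphi\in\Phi}E_\varphi[T^2]\le(A+1)^2.$$

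Let $\Psi(\delta)$ be (A.3) minus the mean of $\bar T(O)$. This is a polynomial in $\delta$ of degree at most $s$, and $|\Psi|\le b+n^2/M$ on $[-1,1]$. Since $U_{(a)}$ has density $n\binom{n-1}{a-1}t^{a-1}(1-t)^{n-a}$, we have $\Psi'(0)=\int f\omega_{\mathbf c}$.

Bernstein's inequality states that $|\Psi'(0)|\le s\max_{[-1,1]}|\Psi|$. Taking $f=\operatorname{sign}\omega_{\mathbf c}$, we obtain
$$b\ge\frac1s\int_0^1|\omega_{\mathbf c}|-\frac{n^2}M.$$
Since (2.1) is a supremum over problems, we may let $M\to\infty$. □

### A.4. Proof of Theorem 2.2

For an integer $\nu\ge0$, let $J_\nu(t)=P_s^{(\nu,0)}(2t-1)$ be the shifted Jacobi polynomial. We use the following facts (Szegő, 1975, Chapter IV and Theorem 7.2). First,
$$J_\nu(t)=\sum_{j=0}^s(-1)^j\binom sj\binom{2s+\nu-j}{s-j}t^{s-j}=\sum_{i=0}^s\binom{s+\nu}i\binom sit^i(t-1)^{s-i}.\tag{A.4}$$
Second, $J_\nu$ is orthogonal on $[0,1]$ to all polynomials of lower degree for the weight $(1-t)^\nu$, and $\int_0^1(1-t)^\nu J_\nu^2=1/(2s+\nu+1)$. Third, since the weight is non-increasing, $(1-t)^{\nu/2}|J_\nu(t)|\le|J_\nu(0)|=1$ on $[0,1]$.

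*Upper bound.* Substitute (2.4) in (2.3) and use $\binom nj\binom{n-j}d=\binom nd\binom sj$. This gives
$$p(t)=\sum_{j=0}^s(-1)^j\frac{\binom sj^2}{\binom{2n-2}j}t^{s-j}=\frac{J_{2d-2}(t)}{\binom{2n-2}s}.$$
We have $\binom{2n}s\le4\binom{2n-2}s$. So the Cauchy–Schwarz inequality gives
$$d\binom nd\int_0^1(1-t)^{d-1}|p|\le\frac{d\binom nd}{\sqrt{2n-1}\binom{2n-2}s}\le\frac{4d\Lambda}{\sqrt n}.\tag{A.5}$$
Now apply Proposition A.1(i).

*Lower bound.* By (A.2), $\omega_{\mathbf c}(t)=\frac d2\binom nd(1-t)^d\tilde p(t)$ for a monic polynomial $\tilde p$ of degree $s$. The function $(1-t)^dJ_{2d}(t)$ is bounded by one in absolute value, and $J_{2d}$ has leading coefficient $\binom{2n}s$. Hence, for every $\mathbf c$,
$$\int_0^1|\omega_{\mathbf c}|\ge\frac d2\binom nd\int_0^1(1-t)^{2d}J_{2d}\,\tilde p=\frac{d\Lambda}{2(2n+1)}\ge\frac{d\Lambda}{5n}.$$
Lemma A.4 completes the proof of (2.5).

*Stability.* Let $d\le n/4$. By (A.4), $q_i=\binom{n+d-2}i\binom si/\binom{2n-2}s$. For $i\le a<d$, we have $\binom si\le\binom{n-2}a$ and $\binom{n+d-2}i\le\binom{n+d}d$. Also $\binom{n-2}{d-1}\le\binom nd$. Thus
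$$\sum_{a<d}Q_au_a\le4d^2\binom{n+d}d\Lambda.$$
The quantity $\binom{n+d}d\Lambda$ increases with $d$ for $d\le n/4$. At $d=\lfloor n/4\rfloor$, its logarithm is
$$n\big\{H(\tfrac14)+\tfrac54H(\tfrac15)-2H(\tfrac38)\big\}+O(\log n),$$
and the expression in braces is less than $-0.13$. So the sum over $a<d$ is exponentially small in $n$. By (A.5) and Proposition A.1(i), so is $|1-\sum_jw_j|$. Parts (ii) and (iii) of Proposition A.1 finish the proof. □

### A.5. Proof of Theorem 2.3

We need one inequality for polynomials. Write $\|F\|_2$ for the Euclidean norm of the coefficients of $F$.

**Proposition A.2.** *Let $0<\rho<1$, $0<\eta\le1/4$ and $G\ge1$. Let $F$ be a polynomial with $F(-\rho)=1$ and $\|F\|_2\le G$. Then*
$$\int_{1-2\eta}^{1-\eta}|F(z)|\,dz\ge\eta e^{-5k},\qquad\text{where }k=\Big\lceil\frac2{(1-\rho)\eta}\log\frac{2G}{1-\rho}\Big\rceil.$$

**Proof.** For $u\in[0,1]$ and $1\le j\le k$, put $z_j=1-2\eta+(j-1+u)\eta/k$. Let $V(z)=\prod_j(z-z_j)/(1-z_jz)$, so that $|V|=1$ on the unit circle. Applying the residue theorem to $F(z)/\{(z+\rho)V(z)\}$ on that circle gives
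$$\frac1{|V(-\rho)|}\le\frac G{1-\rho}+\sum_{j=1}^k\frac{|F(z_j)|}{(z_j+\rho)|V'(z_j)|}.$$
Each factor of $|V(-\rho)|$ equals $1-(1-\rho)(1-z_j)/(1+\rho z_j)$. Hence
$$|V(-\rho)|\le e^{-k(1-\rho)\eta/2}\le\frac{1-\rho}{2G}.$$
It follows that the sum over $j$ is at least $G/(1-\rho)\ge1$.

Since $1-z_iz_j\le4\eta$, we have
$$|V'(z_j)|\ge\frac{(j-1)!(k-j)!}{(4k)^{k-1}}\ge\frac{(k-1)!}{(8k)^{k-1}}\ge(8e)^{1-k}.$$
Also $z_j+\rho\ge1/2$. Therefore $\sum_j|F(z_j)|\ge(8e)^{-k}$. Integrating over $u$ gives $\int_{1-2\eta}^{1-\eta}|F|\ge(\eta/k)(8e)^{-k}\ge\eta e^{-5k}$. □

**Proof of Theorem 2.3.** Put $\Xi=n^{1/3}(\log A)^{2/3}$.

*Lower bound.* Let $\|\mathbf c\|_2\le A+1$ and $\rho=s/d$, so that $1-\rho\ge2\varepsilon$. Substitute $t=s/(s+dz)$. Then $(1-t)/t=z/\rho$ and $1/t=1+z/\rho$, and (A.2) becomes
$$\omega_{\mathbf c}(t)=\frac d2\binom ndt^s(1-t)^dF(z),\qquad F(z)=1-\Big(1+\frac z\rho\Big)\sum_{i=0}^{s-1}\nu_iz^i,$$
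where
$$\nu_i=2\rho\,c_{s-i}\,\rho^{-i}\binom{n-1}{s-1-i}\Big/\binom{n-1}{s-1}.$$
The ratio of binomial coefficients is $\prod_{l=0}^{i-1}(s-1-l)/(d+1+l)\le\rho^i$. Hence $|\nu_i|\le2\rho|c_{s-i}|$, and
$$F(-\rho)=1,\qquad\|F\|_2\le1+4(A+1)\le9A.$$
Apply Proposition A.2 with $G=9A$ and $\eta=\frac14(n^{-1}\log A)^{1/3}$. Its integer $k$ is at most $C\Xi$.

It remains to bound the weight for $1-2\eta\le z\le1-\eta$. There,
$$t^s(1-t)^d=\Big(\frac sn\Big)^s\Big(\frac dn\Big)^dz^d\Big\{1-\frac dn(1-z)\Big\}^{-n}.$$
The product of the last two factors is at least $\exp\{d(\log z+1-z)\}\ge e^{-4d\eta^2}\ge e^{-\Xi}$. We also have $\binom nd(s/n)^s(d/n)^d\ge1/(n+1)$ and $|dt/dz|\ge sd/n^2$. Consequently,
$$\int_0^1|\omega_{\mathbf c}|\ge\frac d{2(n+1)}\cdot\frac{sd}{n^2}\cdot e^{-\Xi}\cdot\eta e^{-C\Xi}.$$
Since $\Xi\ge n^{1/3}$, powers of $n$ can be absorbed in the exponent. Lemma A.4 gives $b(n,d,A)\ge e^{-C\Xi}$.

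*Upper bound.* The $v_j$ are the Lagrange weights at $0$ for the $k+1$ nodes in $\mathcal J_k$, so they sum to one. For $1\le i\le k$,
$$|v_{i^2}|=\frac2{|i^2-2|}\cdot\frac{2(k!)^2}{(k-i)!(k+i)!}\le\frac4{|i^2-2|}.$$
Since $\sum_{i\ge1}|i^2-2|^{-1}\le2$, we get $\sum_i|v_{i^2}|\le8$, and then $|v_2|\le9$. By (2.6), $1+\sum_j|w_j|\le18^L$. Hence $|\mathrm{SCV}_{k,L}-R(n)|\le18^L$.

Define the operator $(\mathcal Eh)(x)=h(x)-\sum_{j\in\mathcal J_k}v_jh(x-j)$. By (2.6), $R(n)-E[\mathrm{SCV}_{k,L}]=(\mathcal E^LR)(n)$. The remainder formula for polynomial interpolation gives
$$|(\mathcal Eh)(x)|\le\frac{2(k!)^2}{(k+1)!}\max_{[x-k^2,x]}|h^{(k+1)}|\le k^{k+1}\max_{[x-k^2,x]}|h^{(k+1)}|.$$
The operator $\mathcal E$ commutes with differentiation, so this bound can be applied $L$ times. Put $K=(k+1)L$, and suppose that $k^3L\le\varepsilon^2n/300$. Then $K\le Lk^2\le\varepsilon n/4$ and $K+d\le n$. Lemma A.3 gives
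$$|(\mathcal E^LR)(n)|\le\Big\{\frac{25k^2(k+1)L}{\varepsilon^2n}\Big\}^{K/2}\le8^{-K/2}\le e^{-K}.$$
Finally, for $n\ge2400/\varepsilon^2$, choose
$$L=\min\Big\{\Big\lfloor\frac{\log A}{\log18}\Big\rfloor,\Big\lfloor\frac{\varepsilon^2n}{2400}\Big\rfloor\Big\},\qquad k=\Big\lfloor\Big(\frac{\varepsilon^2n}{300L}\Big)^{1/3}\Big\rfloor\ge2.$$
The RMSE is then at most $A$. Since $18\le A\le e^n$, we have $L\ge c\log A$. Therefore $K\ge(\varepsilon^2n/300)^{1/3}L^{2/3}\ge c\,\Xi$. □
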